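# Rank Certificates for Differentially Private Median Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifiable differentially private (DP) median must show that the published value is the one determined by the committed data and the hidden randomness. The circuit of Kwon and Fan does this by computing the rank of all $n$ possible outputs. We ask how many ranks must be checked when the prover may choose them and the mechanism may be redesigned.

Three ranks suffice for pure $\varepsilon$-DP with the optimal rank error $O(\log(n/\beta)/\varepsilon)$, where $\beta$ is the failure probability. Two do not: at $\beta=1/n$, their best error is $\Theta(n/\varepsilon)$. Under approximate DP, every further rank applies one more logarithm to the error. We obtain error $O_k(\log^{(k-2)}n\cdot\log(1/\delta)/\varepsilon)$ from $k$ ranks, and show that for small $\delta$ the error is at least a fixed power of $\log^{(k-1)}n$. The exponential mechanism itself needs $\Omega(\log n/\log\log n)$ ranks, however it is sampled.

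## 1 Introduction

Differential privacy [2] protects individuals by randomizing published statistics. This also gives a dishonest analyst an excuse for almost any answer. Verifiable DP removes the excuse by requiring a proof that the mechanism was run correctly.

Kwon and Fan [1] give such a proof for the median by placing the exponential mechanism [3] inside a zk-SNARK. Apart from checking commitments, their circuit uses the $m$ records only to count how many lie below each of the $n$ candidates. These ranks cost $mn$ comparators.

Without privacy, the ranks at $y$ and $y+1$ prove that $y$ is the median. With privacy, many outputs are accurate, and a prover who may choose among them can bias the result or leak a record. The checked ranks must therefore single out one output, and that output must be private. This paper studies how many ranks this takes.

**Our Contributions.** A mechanism is *$k$-rank* if, for every seed and database, some $k$ ranks determine its output. We write $\log^{(r)}$ for the $r$-fold logarithm.

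1. **Three Ranks Suffice:** We give a 3-rank $\varepsilon$-DP mechanism with the optimal error $O(\log(n/\beta)/\varepsilon)$. Its ranks cost $3m$ comparators, and their positions may be published (Theorems 5.1, 5.2 and 5.4).

2. **Two Ranks Do Not:** At failure probability $1/n$, the optimal error of a 2-rank $\varepsilon$-DP mechanism is $\Theta(n/\varepsilon)$ (Theorems 5.4 and 6.1).

3. **One Logarithm per Rank:** For every $k\ge2$, we give a $k$-rank $(\varepsilon,\delta)$-DP mechanism whose error is $2^{O(k^2)}\log^{(k-2)}n\cdot\log(1/\delta)/\varepsilon$ with probability $3/4$ (Theorem 5.5).

4. **A Lower Bound for Every $k$:** For small $\delta$, error $\alpha$ requires $4\varepsilon\alpha+6\ge(\log^{(k-1)}n)^{1/(4k+4)}$. Over a wide range of $\alpha$, the optimal number of ranks is therefore $\log^*n-\log^*\alpha\pm O(1)$ (Theorem 6.2 and Corollary 6.3).

5. **Separation from the Exponential Mechanism:** Even an approximate implementation of the exponential mechanism needs $\Omega(\log n/\log\log n)$ ranks (Theorem 6.4).

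### 1.1 Related Works

**Verifiable Differential Privacy** was introduced by Narayan et al. [4]. Biswas and Cormode [5] treat counting queries, and Kwon and Fan [1] treat the median. Du et al. [6] study a different setting, in which the verifier's own sample is private. Our cost measure is classical certificate complexity [14], applied to ranks with the seed fixed. We know of no earlier study of this measure for private medians.

**Private Medians** are closely tied to the interior point problem. Under pure DP, packing arguments [11] show that logarithmic error is optimal. Under approximate DP, Beimel et al. [7] achieved $2^{O(\log^*n)}$ records and Bun et al. [8] proved an $\Omega(\log^*n)$ lower bound. Kaplan et al. [9] and Cohen et al. [10] brought the upper bound down to $\widetilde O(\log^*n)$. Running these algorithms on the middle records gives certificates with two ranks per record, so their size grows with $n$, $1/\varepsilon$ and $1/\delta$. The size of ours depends on none of these parameters.

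**Sublinear Sampling** also reduces access to the data. Böhler and Kerschbaum [12] compute a private median securely in time sublinear in the domain size. Chewi et al. [13] show that $\Theta(\log n)$ queries are necessary and sufficient to build a rejection envelope for a monotone distribution.

### 1.2 Technique Overview

The three-rank mechanism descends the dyadic tree while the current interval contains the median with a sufficient margin. The required margin grows with the depth, as in PrivTree [15]. One noise value serves the whole descent, so the stopping node is determined by the ranks at its two endpoints and its midpoint.

The $k$-rank mechanism replaces each record by the depth at which it leaves a reference path. This domain reduction comes from [8, 9]. The new point is that one extra rank can certify a whole level, including the choice of the path. Privacy comes from a stability test in the style of Dwork and Lei [16]. The main difficulty is to certify failure of this test with equally few ranks.

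For the general lower bound, we show that a $k$-rank output is one of a few functions of $k-1$ order statistics. On a variant of the hard distribution of [8], such a function almost never finds a gap whose endpoints it has not seen. Privacy and accuracy together force it to do so.

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{0,\dots,n-1\}$ with $n\ge2$, and let $\log$ denote $\log_2$. Set $\log^{(0)}n=n$ and $\log^{(r+1)}n=\max\{2,\log\log^{(r)}n\}$.

A database $D$ is a multiset $x_1\le\dots\le x_m$ in $[n]$. Two databases are *adjacent* if they differ by replacing one record. The *rank* of a threshold $t$ is $\mathrm{rank}_D(t)=|\{i:x_i<t\}|$, so
$$\mathrm{rank}_D(t)\ge i\iff x_i<t.$$
Adjacent databases have ranks that differ by at most one. Two databases *agree on* a set $C$ if they have the same rank at every $t\in C$.

For $n=2^h$, a *node* is a dyadic interval $[a,b)\subseteq[n]$. Its endpoints are $a$ and $b$, and its midpoint is $(a+b)/2$. The root has depth $0$ and the leaves have depth $h$.

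### 2.2 Background on Privacy

Throughout, $0<\varepsilon\le1$ and $\beta,\delta\le1/2$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all adjacent $D,D'$ and all sets $E$. It is $\varepsilon$-DP if $\delta=0$.

**Definition 2.1 (Accuracy).** Let $\mu=\lfloor m/2\rfloor$, and let $\alpha\ge0$ be an integer. An output $y$ is *$\alpha$-accurate* if $\mathrm{rank}_D(y)\le\mu+\alpha$ and $\mathrm{rank}_D(y+1)\ge\mu-\alpha$. A mechanism is *$(\alpha,\beta)$-accurate* if, on every database, its output is $\alpha$-accurate with probability at least $1-\beta$.

Every output is $\alpha$-accurate when $\alpha\ge m-\mu$.

### 2.3 Staircase Noise

We use a truncated integer version of staircase noise [18].

**Definition 2.2.** For positive integers $s,L$, let $W=2sL$. Divide $\{1,\dots,W\}$ into $2L$ consecutive blocks of size $s$. The distribution $\mathsf{Stair}(s,L)$ gives each integer in the $i$-th block probability proportional to $2^{\min\{i,\,2L+1-i\}}$.

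## 3 Security Model

We keep the parties of [1]. The **Data Providers** commit to their records and randomness on a **Bulletin Board**. Their randomness determines a seed $\rho$, which we assume has its prescribed, data-independent distribution. The **Data Analyst** knows $D$ and $\rho$, and must convince the **Verifier** that the published value equals $\mathcal M(D;\rho)$. The Verifier sees neither $D$ nor $\rho$.

**Definition 3.1 (Rank Certificate).** A set $C$ of thresholds is a *certificate* for $(D,\rho)$ if $\mathcal M(\tilde D;\rho)=\mathcal M(D;\rho)$ for every $\tilde D$ that agrees with $D$ on $C$. The mechanism is *$k$-rank* if every pair $(D,\rho)$ has a certificate of size at most $k$.

The Analyst supplies $C$ as part of the witness. The circuit checks the commitments and recomputes the ranks with $km$ comparators. It then checks that these ranks force the claimed output under $\rho$, a step that does not involve the records. Exactly one output has a valid witness, and the zk-SNARK keeps the witness hidden.

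We count only ranks. Our lower bounds do not cover arbitrary circuits, such as those that sort the records, or probabilistic checks.

## 4 Mechanisms with Short Certificates

### 4.1 Three Ranks and Two Ranks

Assume $n=2^h$. Otherwise, enlarge the domain and clip the output to $[n]$. Set
$$s=\lceil8/\varepsilon\rceil,\qquad L=\lceil\log(2n/\beta)\rceil,\qquad W=2sL,\qquad A=W+sh.$$
If $\mu<W$, both mechanisms below output $0$. Otherwise, let $G(t)=\mathrm{rank}_D(t)-\mu$, and give the node $I=[a,b)$ the score
$$q(I)=\min\{-G(a),G(b)\}-s\cdot\mathrm{depth}(I).$$

> **Algorithm 1: $\mathsf{TreeMed}$**
>
> 1. Draw independent $Z,Z',Z''$ from $\mathsf{Stair}(s,L)$.
> 2. Let $I=[a,b)$ be the deepest node with $q(I)\ge Z$.
> 3. If $I$ is a leaf or $-G(a)<A+Z'$, select $a$.
> 4. Otherwise, if $G(b)<A+Z''$, select $b-1$.
> 5. Otherwise, select the midpoint of $I$.
> 6. The *outcome* is $I$ together with the step that made the selection. With probability $\beta$, replace it by a uniformly random outcome. Output the point that the outcome selects.

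Each leaf has one outcome and every other node has three, so there are fewer than $4n$ outcomes. Mixing with the uniform distribution is a standard way to obtain pure DP; see [17].

The mechanism $\mathsf{PathMed}$ uses the scores $q(y)=-G(y)-sy$. With probability $1-\beta$, it outputs the largest $y\in[n]$ with $q(y)\ge Z$. Otherwise it outputs a uniform element of $[n]$.

### 4.2 The Recursive Mechanism

Fix $k\ge2$ and $\delta>0$, and let $r=k-2$. Let $n_r$ be the least power of two that is at least $n$, and let $n_{\ell-1}$ be the least power of two greater than $\log n_\ell$. Since $n_{\ell-1}\le2\log n_\ell$, induction gives $n_0\le4\log^{(r)}n$. For this mechanism, set
$$s=\lceil2/\varepsilon\rceil,\qquad L=\lceil\log(1/\delta)\rceil,\qquad W=2sL,\qquad Q=108k,$$
$$U=Q2^Q,\qquad\Delta=2QW,\qquad R_0=(n_0+2)\Delta,\qquad R_\ell=3UR_{\ell-1}.$$

The *layout* consists of the independent uniform choices
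$$o\in[\Delta],\qquad J_\ell\in\{U,\dots,2U-1\},\qquad V_\ell\in\{Q,2Q,4Q,\dots,2^{Q-1}Q\}\qquad(1\le\ell\le r).$$

Given the layout, the procedure $\mathsf{Rec}_\ell(D,p,z)$ is deterministic. It receives a database of $m$ records in $[n_\ell]$, an index range $[p,p+R_\ell]\subseteq[1,m]$, and a margin $z\in\{0,\dots,W\}$. It returns either $\bot$ or a pair $(y,S)$, where $S$ is a set of thresholds.

> **Algorithm 2: $\mathsf{Rec}_0(D,p,z)$**
>
> 1. Set $\theta_t=p+W+o+(n_0-t)\Delta$ for $0\le t\le n_0$.
> 2. Find the unique $y$ with $\mathrm{rank}_D(y)<\theta_y$ and $\mathrm{rank}_D(y+1)\ge\theta_{y+1}$.
> 3. If $\mathrm{rank}_D(y)<\theta_y-z$ and $\mathrm{rank}_D(y+1)\ge\theta_{y+1}+z$, return $(y,\{y,y+1\})$. Otherwise return $\bot$.

Step 2 is well defined because $\mathrm{rank}_D(t)-\theta_t$ increases from a negative value to a nonnegative one.

> **Algorithm 3: $\mathsf{Rec}_\ell(D,p,z)$ for $\ell\ge1$**
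>
> 1. Set $h=\log n_\ell$, $u=R_{\ell-1}$, $j=p+J_\ell u$ and $w=V_\ell u$. Let $a=x_{j-w-z}$ and $b=x_{j+w+z}$.
> 2. **Tie case.** If $a=b$, return $(a,\{a,a+1\})$.
> 3. Let $c$ be the midpoint of the smallest node containing $a$ and $b$.
>    - **Left case** ($c\le x_j$). Set $p'=j-w$. For $1\le d\le h$, let $\tau(d)$ be the left endpoint of the node of depth $d$ containing $b$.
>    - **Right case** ($x_j<c$). Set $p'=j+w-u$. For $1\le d\le h$, let $\tau(d)$ be the right endpoint of the node of depth $h+1-d$ containing $a$.
> 4. Set $\tau(0)=0$, and $\tau(d)=n_\ell$ for $d>h$. Let $\pi(x)$ be the $d$ with $\tau(d)\le x<\tau(d+1)$.
> 5. Run $\mathsf{Rec}_{\ell-1}(\pi(D),p',z)$. If it returns $\bot$, return $\bot$. Otherwise call its result $(y',S')$.
> 6. **Test.** In the left case, if $\mathrm{rank}_D(\tau(\max S'))<j-z$, return $(\tau(y'),\tau(S')\cup\{b+1\})$. In the right case, if $\mathrm{rank}_D(\tau(\min S'))\ge j+z$, return $(\tau(y'),\tau(S')\cup\{a\})$. If the test fails, return $\bot$.

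The mechanism $\mathsf{RecMed}_k$ outputs $0$ if $\mu+R_r>m$. Otherwise it draws a layout and $Z\sim\mathsf{Stair}(s,L)$, and runs $\mathsf{Rec}_r(D,\mu,Z)$. It outputs $y$ if the result is $(y,S)$, and $0$ if the result is $\bot$.

**Basic Properties.** The maps $\tau$ and $\pi$ are nondecreasing, and
$$\mathrm{rank}_{\pi(D)}(d)=\mathrm{rank}_D(\tau(d))\qquad\text{for all }d\ge0.\tag{1}$$
The index ranges are nested, and $p+W\le\theta_t\le p+R_0-W$. By (1) and induction, every result $(y,S)$ of $\mathsf{Rec}_\ell$ satisfies
$$|S|\le\ell+2,\qquad y\in S,\qquad\mathrm{rank}_D(y)<p+R_\ell-W,\qquad\mathrm{rank}_D(\max S)\ge p+W.\tag{2}$$

If some node contains $x_j$ and $b$ but not $a$, the left case occurs. Indeed, that node lies inside the right child of the smallest node containing $a$ and $b$.

We write the proofs for the left case. For the right case, reverse the order, exchange $\min$ with $\max$, and use the threshold $a$ in place of $b+1$.

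## 5 Security and Utility Analysis

### 5.1 Security and Privacy Analysis

**Certificate Guarantees**

Fix the layout. A tilde marks quantities in the run on a second database $\tilde D$. The first lemma gives certificates when $\gamma=0$ and privacy when $\gamma=1$.

**Lemma 5.1 (Stability).** Suppose $\mathsf{Rec}_\ell(D,p,z)=(y,S)$. Let $\gamma\in\{0,1\}$ and $\tilde z=z-\gamma\ge0$. If $|\mathrm{rank}_{\tilde D}(t)-\mathrm{rank}_D(t)|\le\gamma$ for all $t\in S$, then $\mathsf{Rec}_\ell(\tilde D,p,\tilde z)=(y,\tilde S)$ with $\tilde S\subseteq[\min S,\max S]$.

*Proof.* We use induction on $\ell$. At level $0$, the two inequalities in Step 3 persist with margin $\tilde z$. In the tie case, the same holds for $\mathrm{rank}_D(a)<j-w-z$ and $\mathrm{rank}_D(a+1)\ge j+w+z$.

In the left case, let $d=\max S'$ and $t=\tau(d)$. The test and (2) give $j-w+W\le\mathrm{rank}_D(t)<j-z$. In particular, $1\le d\le h$. Since $t$ and $b+1$ belong to $S$,
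$$j-w\le\mathrm{rank}_{\tilde D}(t)<j-\tilde z,\qquad\mathrm{rank}_{\tilde D}(b+1)\ge j+w+\tilde z.$$
Hence $\tilde a<t\le\tilde x_j\le\tilde b\le b$. The node of depth $d$ containing $b$ thus contains $\tilde x_j$ and $\tilde b$ but not $\tilde a$. So $\tilde D$ is in the left case, and $\tilde\tau=\tau$ on $[0,d]$.

By (1) and induction, the recursive call returns $(y',\tilde S')$ with $\tilde S'\subseteq[\min S',d]$. The test passes because $\mathrm{rank}_{\tilde D}(t)<j-\tilde z$. The returned point is $\tau(y')=y$, and
$$\tilde S=\tau(\tilde S')\cup\{\tilde b+1\}\subseteq[\tau(\min S'),b+1].\qquad\square$$

A result $\bot$ also needs a certificate. Call a set $C$ *anchored* for a call to $\mathsf{Rec}_\ell$ if the following holds: whenever $i\le p$, $i'\ge p+R_\ell$ and $x_i<x_{i'}$, some $t\in C$ satisfies $x_i<t\le x_{i'}$.

**Lemma 5.2 (Certifying Failure).** Fix $D$, $p$ and $z$.

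(a) If $\mathsf{Rec}_\ell(D,p,z)=\bot$, there is an anchored set $C$ of size at most $\ell+2$ such that every $\tilde D$ agreeing with $D$ on $C$ also gives $\bot$.

(b) If $\mathsf{Rec}_\ell(D,p,z)=(y,S)$, there is an anchored set $C\ni\max S$ of size at most $\ell+2$ such that every $\tilde D$ agreeing with $D$ on $C$ gives either $\bot$ or a result with $\max\tilde S=\max S$. The same holds with $\min$ in place of $\max$.

*Proof.* A pair $\{t,t+1\}$ with $x_p\le t\le x_{p+R_\ell}$ is anchored. At level $0$ the pair $\{y,y+1\}$ from Step 2 has this form, and in the tie case $\{a,a+1\}$ does. Each determines the whole result, which settles these cases.

In the left case, let $C'$ be anchored for the recursive call. Define its *lift* as $C=\tau(C')\cup\{b+1\}$, so that $|C|\le|C'|+1$. The midpoint $c$ is a value of $\tau$, and $a<c\le x_j$, so $\pi(a)<\pi(x_j)$. Since $C'$ is anchored, some $d\in C'$ satisfies $a<\tau(d)\le x_j$. Thus $C$ is anchored.

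Let $d^*$ be the largest element of $C'$ that is at most $h$. If $\tilde D$ agrees with $D$ on $C$, then
$$\tilde a<\tau(d)\le\tilde x_j,\qquad\tau(d^*)\le\tilde b\le b.$$
Therefore $\tilde D$ is in the left case, and $\tilde\tau=\tau$ on $C'$. By (1), $\tilde\pi(\tilde D)$ agrees with $\pi(D)$ on $C'$. We now apply induction in four cases.

- *The recursive call returns $\bot$.* Lift its set from (a).
- *The test fails.* Lift the set from (b) for $\max S'$. On $\tilde D$, the recursive call returns $\bot$ or a set with the same maximum. In the latter event the test reads the same rank and fails again.
- *The test passes, and we need (b) for $\min S=\tau(\min S')$.* Lift the set from (b) for $\min S'$.
- *The test passes, and we need (b) for $\max S=b+1$.* Take $C=\{c,b,b+1\}$, which is anchored and has size at most $3\le\ell+2$. Agreement gives $\tilde b=b$ and $\tilde a<c\le\tilde x_j$. So $\tilde D$ is in the left case, and it gives $\bot$ or a set with maximum $b+1$. $\square$

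**Theorem 5.1.** $\mathsf{PathMed}$ is 2-rank, $\mathsf{TreeMed}$ is 3-rank, and $\mathsf{RecMed}_k$ is $k$-rank.

*Proof.* In $\mathsf{TreeMed}$, say that $I=[a,b)$ *passes* if $q(I)\ge Z$. The root passes, since its score is $\mu\ge W$. A parent's score exceeds its child's by at least $s$. A passing node has $G(a)<0<G(b)$, so two disjoint nodes cannot both pass.

The passing nodes therefore form a path from the root. Its last node is the only passing node with no passing child. This property and Steps 3–5 depend only on the ranks at the node's endpoints and midpoint. A replacement in Step 6 depends only on the seed.

In $\mathsf{PathMed}$ the scores decrease and $q(0)=\mu\ge Z$, so $\{y,y+1\}$ is a certificate. For $\mathsf{RecMed}_k$, use Lemma 5.1 with $\gamma=0$ together with (2), or Lemma 5.2(a) if the result is $\bot$. $\square$

**Privacy Guarantees**

**Theorem 5.2.** $\mathsf{TreeMed}$ is $\varepsilon$-DP, even if its whole outcome is published. $\mathsf{PathMed}$ is $\varepsilon$-DP.

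*Proof.* Let $q^+(I)$ be the larger score of the children of $I$, or $-\infty$ for a leaf. Step 2 chooses $I$ exactly when $Z\in(q^+(I),q(I)]$. This interval contains at least $s$ integers. Steps 3–5 restrict $Z'$ and $Z''$ to half-lines or leave them unrestricted. Between adjacent databases, every endpoint moves by at most one.

Let $P_D$ be the probability of a given outcome before Step 6. It is a product of three probabilities, so Lemma A.1 gives
$$P_D\le\Big(1+\frac4s\Big)\Big(1+\frac2s\Big)^2P_{D'}+\frac{4\cdot2^{-L}}s\le e^{8/s}P_{D'}+\frac{2\beta}{sn}.$$
The additive terms simply add, because lowering one factor of a product of numbers in $[0,1]$ by $\eta$ lowers the product by at most $\eta$.

Step 6 multiplies $P_D$ by $1-\beta$ and adds a constant that is at least $\beta/(4n)$. Since $(e^{8/s}-1)\beta/(4n)\ge2\beta/(sn)$, the resulting probabilities have ratio at most $e^{8/s}\le e^\varepsilon$.

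For $\mathsf{PathMed}$, apply the same argument to the single interval $(q(y+1),q(y)]$, with $q(n)=-\infty$. $\square$

**Theorem 5.3.** $\mathsf{RecMed}_k$ is $(\varepsilon,\delta)$-DP.

*Proof.* Fix the layout. Let $z^*(D)$ be the largest $z\in\{1,\dots,W\}$ with $\mathsf{Rec}_r(D,\mu,z)\ne\bot$, or $0$ if there is none. Lemma 5.1 with $\tilde D=D$ and $\gamma=1$ shows that, if $z^*(D)\ge1$, all margins $0\le z\le z^*(D)$ return the same point $y(D)$.

For adjacent $D$ and $D'$, the lemma gives $|z^*(D)-z^*(D')|\le1$. It also gives $y(D)=y(D')$ when both are defined. On these two databases, the output is thus the same function of whether $Z\le z^*$. Lemma A.1 for half-lines gives the factor $1+2/s\le e^\varepsilon$ and the additive term $2^{-L}/s\le\delta$. $\square$

### 5.2 Utility Analysis

**Theorem 5.4 (Utility of $\mathsf{TreeMed}$ and $\mathsf{PathMed}$).** $\mathsf{TreeMed}$ is $(\alpha,\beta)$-accurate with $\alpha=5sL=O(\log(n/\beta)/\varepsilon)$. $\mathsf{PathMed}$ is $(\alpha,\beta)$-accurate with $\alpha=W+sn=O((n+\log(1/\beta))/\varepsilon)$.

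*Proof.* If $\mu<W$, every output is accurate. Otherwise we show that the output is accurate whenever no replacement occurs.

The chosen node has $G(a)<0<G(b)$, which settles the case of a leaf. Otherwise, Step 3 gives $-(A+W)<G(a)<0$, and Step 4 gives $0<G(b)<A+W$. In Step 5, both $-G(a)$ and $G(b)$ exceed $A\ge Z+sh$. Neither child passes, so the midpoint $c$ has $|G(c)|<A$. In each case the error is at most $A+W=s(4L+h)\le5sL$.

In $\mathsf{PathMed}$ we have $G(y)<0$, and either $y=n-1$ or $G(y+1)>-Z-sn$. $\square$

**Theorem 5.5 (Utility of $\mathsf{RecMed}_k$).** $\mathsf{RecMed}_k$ is $(\alpha,1/4)$-accurate with
$$\alpha=R_r=2^{O(k^2)}\cdot\frac{\log^{(k-2)}n\cdot\log(1/\delta)}{\varepsilon}.$$

*Proof.* We may assume $\mu+R_r\le m$. Call a run of $\mathsf{Rec}_\ell(D,p,z)$ *good* if it returns $(y,S)$ with
$$x_p\le\min S,\qquad\max S\le x_{p+R_\ell}+1.$$
By (2), a good run with $\ell=r$ and $p=\mu$ returns an $R_r$-accurate point. We show that, for fixed $D,p,z$, a run fails to be good with probability at most $(2+27\ell)/Q\le1/4$.

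**Level 0.** Every result other than $\bot$ is good. The numbers $g_t=\mathrm{rank}_D(t)-\theta_t+o$ do not depend on $o$ and are at least $\Delta$ apart. The result $\bot$ requires $o\in(g_t-W,g_t+W]$ for some $t$. At most two of these intervals meet $[\Delta]$, so this has probability at most $4W/\Delta=2/Q$.

**Level $\ell\ge1$.** Write $J=J_\ell$ and $V=V_\ell$. For $i\in[3U]$, *block* $i$ consists of the records $x_{p+iu},\dots,x_{p+(i+1)u}$. Let $\lambda_i$ be the depth of the smallest node containing it.

For an interval $X$ of blocks, $\lambda(X)=\min_{i\in X}\lambda_i$ is the depth of the smallest node containing all of them. If $\lambda(X)<h$, the minimum is attained only once, because exactly one block crosses that node's midpoint. Consider the five consecutive intervals
$$A'=[J-V-1,J-V],\qquad A=[J-V+1,J-2],\qquad C=[J-1,J],$$
$$B=[J+1,J+V-2],\qquad B'=[J+V-1,J+V],$$
and the two conditions
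$$\lambda(A)<\lambda(C\cup B\cup B'),\tag{3}$$
$$\lambda([0,J-V-1])<\lambda([J-V,J+V]).\tag{4}$$

*Step 1: if (3) and (4) hold and the recursive run is good, then the run is good.* By (3), some node contains $x_{j-u}$ and $x_{j+w+u}$ but not $x_{j-w+u}$. So the left case occurs, and $x_{j-w+u}<\tau(d)\le x_{j-u}$, where $d$ is the depth of that node. Hence $\max S'\le\pi(x_{j-w+u})+1\le d$. The test passes because $u\ge z$.

In the same way, (4) gives a depth $d'$ with $x_p<\tau(d')\le x_{j-w}$. Then $\min S'\ge\pi(x_{j-w})\ge d'$, so $\min S>x_p$. Finally, $\max S=b+1\le x_{p+R_\ell}+1$.

*Step 2: the exceptional events.* Define:

- $E_1$: $\lambda(C)<\min\{\lambda(A),\lambda(B)\}$.
- $E_2$: $\lambda(B')<\lambda(A)\le\lambda(C\cup B)$.
- $E_3$: (3) holds and (4) fails.

Let $E_2'$ and $E_3'$ be their mirror images, and suppose that none of these five events occurs. Since $E_1$ fails, the minimum over $A\cup C\cup B$ is attained in $A$ or in $B$. By symmetry, assume it is attained in $A$. Since $E_2$ fails, $\lambda(B')\ge\lambda(A)$.

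If $\lambda(A)<h$, uniqueness of the minimum gives (3), and failure of $E_3$ gives (4). If $\lambda(A)=h$, failure of $E_2'$ gives $\lambda(A')=h$ as well. Then the tie case occurs, and it is good.

*Step 3: the probabilities of $E_1$ and $E_2$.* Fix $V$, and compare $J$ with a value $J^*$ satisfying $2\le J^*-J\le V-2$. We have $C(J)\subseteq A(J^*)$ and $C(J^*)\subseteq B(J)$, so $E_1$ cannot hold at both. We also have $B'(J)\subseteq B(J^*)$ and $A(J^*)\subseteq(A\cup C\cup B)(J)$. Thus $E_2$ at $J$ implies $\lambda(B(J^*))<\lambda(A(J^*))$, which excludes $E_2$ at $J^*$.

Each event therefore holds for at most two of any $V-1$ consecutive values of $J$. Its probability is at most $4/(V-1)\le5/Q$.

*Step 4: the probability of $E_3$.* Call a block $i$ a *drop* if $\lambda_i$ is smaller than all earlier values. Let $i^+$ be the next drop, or $3U$ if there is none. Under $E_3$, the minimum over $[0,J+V]$ is below $h$ and is attained at a unique $i\in[J-V,J-2]$. So $i$ is a drop and $i^+>J+V$.

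For a given drop $i$, this requires $V<i^+-i$ and leaves at most $V$ choices of $J$. The values of $V$ form a geometric progression with ratio two. Hence the number of pairs $(J,V)$ in $E_3$ is at most $\sum_i2(i^+-i)\le6U$. There are $QU$ pairs in total, so $\Pr[E_3]\le6/Q$.

The five events have total probability at most $27/Q$. The layout of the lower levels is independent of $(J,V)$, which completes the induction. $\square$

## 6 Lower Bounds

In Theorems 6.1 and 6.2 we assume $m\ge2\alpha+2+2/\varepsilon$. Some such condition is needed, since accuracy is vacuous for $m\le2\alpha$.

An *interior point* of a database is a value between its smallest and largest records, inclusive. Lemma A.2 turns a median mechanism into an interior point mechanism on
$$M=\big\lceil(2\alpha+2)/\lfloor1/\varepsilon\rfloor\big\rceil\le4\varepsilon(\alpha+1)+1$$
records. We write $a^v$ for $v$ copies of the record $a$.

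For $\delta=0$, the usual packing argument shows that $\mathsf{TreeMed}$ has optimal error up to a constant factor. Some $y\ne0$ has probability at most $\beta/(n-1)$ on $0^M$, and it has probability at least $1-\beta$ on $y^M$. Hence $e^M\ge(1-\beta)(n-1)/\beta$.

### 6.1 Two Ranks

**Theorem 6.1.** Let $\delta\le\varepsilon/n$. Every 2-rank, $(\varepsilon,\delta)$-DP, $(\alpha,1/n)$-accurate mechanism has $\alpha+1\ge(n-36)/(144\varepsilon)$.

*Proof.* Lemma A.2 gives a 2-rank, $(1,3/n)$-DP interior point mechanism with failure probability $1/n$. It suffices to show $n<36M$, so suppose otherwise.

Take the $K=\lfloor n/6\rfloor\ge6M$ disjoint windows $\{z-3,\dots,z+2\}$ with $z=3,9,15,\dots$. The *marks* of a window are $z-2$, $z$ and $z+2$. For a given seed, let $f$ be the output function. Call a window *good* if both of the following hold.

(i) The function $f$ returns an interior point of $(t-1)^v\,t^{M-v}$ for every mark $t$ and $0\le v\le M$. It also does so for $T_v=(z-3)^{v-1}\,z\,(z+2)^{M-v}$ for $1\le v\le M$.

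(ii) For $1\le v\le M$, the value $f(0^{v-1}\,z\,(n-1)^{M-v})$ lies outside the window.

In expectation, at most $7MK/n$ windows violate (i). For fixed $v$, the databases in (ii) are pairwise adjacent and the windows are disjoint. So, in expectation, at most $M(e+3K/n)$ windows violate (ii). The sum is below $5M$. Fix a seed with more than $M$ good windows.

For a mark $t$ of a good window, define two properties:

- $L_v(t)$: $f((t-1)^v\,b^{M-v})\in\{t-1,t\}$ for all $b\ge t$.
- $R_v(t)$: $f(a^v\,t^{M-v})\in\{t-1,t\}$ for all $a<t$.

By (i), $L_M(t)$ and $R_0(t)$ hold. For $0<v<M$, a certificate for $(t-1)^v\,t^{M-v}$ must contain $t$. Otherwise both $(t-1)^M$ and $t^M$ would agree with that database on the certificate. If the other threshold is below $t$, then $L_v(t)$ holds. Otherwise $R_v(t)$ holds.

Let $v(t)$ be the least $v\ge1$ for which $L_v(t)$ holds. Then $R_{v(t)-1}(t)$ holds too.

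For marks $t<t'$, the properties $L_v(t)$ and $R_v(t')$ contradict each other on $(t-1)^v\,(t')^{M-v}$. So $L_v(t)$ implies $L_v(t')$ for $v\ge1$, and $v(t)$ is nonincreasing. It can decrease at most $M-1$ times. Some good window therefore has the same value $v$ at all three marks. Consider a certificate for $T_v$ in this window.

- If it misses $(z-3,z]$, then $(z-3)^v(z+2)^{M-v}$ and $(z-1)^v(z+2)^{M-v}$ both agree with $T_v$ on it. This contradicts $L_v(z-2)$ and $L_v(z)$.
- If it misses $(z,z+2]$, then $(z-3)^{v-1}z^{M-v+1}$ and $(z-3)^{v-1}(z+2)^{M-v+1}$ both agree with $T_v$ on it. This contradicts $R_{v-1}(z)$ and $R_{v-1}(z+2)$.

The certificate thus has one threshold in each of these intervals. Then $0^{v-1}\,z\,(n-1)^{M-v}$ agrees with $T_v$ on it, so (i) contradicts (ii). $\square$

### 6.2 Any Number of Ranks

**Theorem 6.2.** Let $k\ge1$ and $\delta\le\varepsilon/(100(\alpha+1))$. Every $k$-rank, $(\varepsilon,\delta)$-DP, $(\alpha,1/4)$-accurate mechanism satisfies
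$$(4\varepsilon\alpha+6)^{4k+4}\ge\log^{(k-1)}n.$$

*Proof.* Lemma A.2 gives a $k$-rank interior point mechanism $\mathcal A$ that is $(1,1/(16M))$-DP and succeeds with probability $3/4$. We have $M\ge2$, because $3/4>e/4+1/16$. Set $B=16(k+1)(M+1)^{k+1}$, define $N_d$ as in Lemma A.3, and suppose $n\ge N_{k-1}$.

Fix a seed and a database. Take a certificate $0<t_1<\dots<t_k<n$, adding thresholds if necessary, and let $v_1\le\dots\le v_k$ be its ranks. Move the records below $t_1$ to $0$ and the records at or above $t_k$ to $n-1$. Move the records in each $[t_i,t_{i+1})$ to $x_{v_{i+1}}$.

These moves preserve the output. For each seed, the output is therefore given by one of at most $(M+1)^k$ functions, indexed by $(v_1,\dots,v_k)$. Each function reads at most $k-1$ fixed order statistics.

Draw $D=(z_1,\dots,z_M)$ from Lemma A.3 with $d=k-1$. Let $D_p$ be obtained by replacing $z_p$ and $z_{p+1}$ with zeros. Each order statistic of $D_p$ is either $0$ or a fixed $z_i$ with $i\notin\{p,p+1\}$. Lemma A.3 and a union bound give
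$$\Pr\big[z_p\le\mathcal A(D_p)\le z_{p+1}\big]\le(M+1)^k\cdot\frac{k+1}B\le\frac1{16M}.$$
Apply privacy twice to pass from $D_p$ to $D$, and sum over $p$. This gives
$$\Pr\big[z_1\le\mathcal A(D)\le z_M\big]\le\frac{e^2+e+1}{16}<\frac34,$$
a contradiction. Thus $n<N_{k-1}$.

With $\kappa=2\log(B+1)$, we have $2\kappa N_d\le2^{2\kappa N_{d-1}}$ and $2\kappa N_0\le B^2$. Hence $\log^{(k-1)}n\le B^2$. The claim follows from $M+1\le4\varepsilon\alpha+6$ and $16(k+1)\le6^{k+1}$. $\square$

**Corollary 6.3.** There is an absolute constant $c$ with the following property. Let $2^{c(\log^*n)^2}\le\alpha\le n$ and $m\ge2\alpha+4$. The least $k$ for which a $k$-rank, $(1,\alpha^{-2})$-DP, $(\alpha,1/4)$-accurate mechanism exists is
$$\log^*n-\log^*\alpha\pm O(1).$$

*Proof.* For $k=\log^*n-\log^*\alpha+4$, we have $\log^{(k-2)}n\le\log\alpha$. The error of $\mathsf{RecMed}_k$ is then $2^{O((\log^*n)^2)}\log^2\alpha\le\alpha$. For the least $k$, Theorem 6.2 gives $\log^{(k-1)}n\le(4\alpha+6)^{4k+4}\le2^\alpha$. Hence $\log^*n\le k+\log^*\alpha+O(1)$. $\square$

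### 6.3 The Exponential Mechanism

**Theorem 6.4.** Let $m\ge6\log n/\varepsilon$. Suppose that, on every database, a $k$-rank mechanism is within total variation distance $1/5$ of the distribution proportional to $\exp(-\varepsilon|\mathrm{rank}_D(y)-\mu|/2)$. Then $k=\Omega(\log n/\log\log n)$.

*Proof.* Assume $n$ is large. Set $g=\lceil2/\varepsilon\rceil$, $\theta=e^{\varepsilon g/2}\in[e,e^{3/2}]$ and $H=\lfloor(\log n)/3\rfloor$. Starting at $1$, place consecutive intervals $P_0,\dots,P_{H-1}$ with $|P_i|=\lceil\theta^i\rceil$. Let $D$ have rank $\mu+ig$ on $P_i$ and rank $m$ after the last interval. Each $P_i$ has weight between $1$ and $2$, and all other outputs together have weight at most $2$.

Form $\lfloor H/B\rfloor$ disjoint groups of $B=\lceil\ln(20H+20)\rceil+1$ consecutive intervals. For a group $X$, obtain $D_X$ by lowering the rank throughout $X$ to its value on the first interval of $X$. The weight of $X$ becomes at least $\theta^{B-1}\ge10(2H+2)$. Its probability therefore rises from at most $2B/H$ to at least $10/11$.

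With a common seed, the outputs on $D$ and $D_X$ differ with probability at least $10/11-2B/H-2/5\ge1/2$. Whenever they differ, every certificate for $D$ meets $X$. Summing over the groups gives $k\ge\lfloor H/B\rfloor/2$. $\square$

## 7 Conclusion

A private median with optimal pure-DP error can be certified with three ranks, one more than the exact median needs. At failure probability $1/n$, the third rank is necessary. Under approximate DP, we have determined the number of logarithms that $k$ ranks achieve to within one.

Whether $\log^{(k-2)}n$ or $\log^{(k-1)}n$ is the right order at constant failure probability remains open. We have not implemented the mechanisms, and the error constant of $\mathsf{TreeMed}$ is considerably larger than that of the exponential mechanism. Reducing this constant and the factor $2^{O(k^2)}$ is a natural next step.

## Appendix A: Lemmas

**Lemma A.1.** Let $Z\sim\mathsf{Stair}(s,L)$. Let $X$ be an interval of at least $s$ integers with $\nu\in\{1,2\}$ finite ends, and let $X^+$ extend each finite end by one. Then
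$$\Pr[Z\in X^+]\le\Big(1+\frac{2\nu}s\Big)\Pr[Z\in X]+\frac{\nu2^{-L}}s.$$

*Proof.* Consider a new point $z$ in the support, and the $s$ points of $X$ nearest to it. If they all lie in the support, each has at least half the weight of $z$. Then $\Pr[Z=z]\le(2/s)\Pr[Z\in X]$. Otherwise $z$ lies in the first or last block and has weight $2$, while the total weight is at least $2s2^L$. $\square$

The next lemma is the standard padding reduction (compare [8]), with the observation that it preserves certificates.

**Lemma A.2.** Let $m\ge2\alpha+2+2/\varepsilon$, $g=\lfloor1/\varepsilon\rfloor$ and $M=\lceil(2\alpha+2)/g\rceil$. A $k$-rank, $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate mechanism yields a $k$-rank, $(1,3\delta/\varepsilon)$-DP mechanism on $M$ records that returns an interior point with probability at least $1-\beta$.

*Proof.* Repeat each record $g$ times and add $\mu-\alpha-1$ zeros. Fill up to size $m$ with copies of $n-1$, and run the given mechanism.

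An output $y$ above all original records has rank at least $\mu+\alpha+1$. An output $y$ below all of them has $\mathrm{rank}(y+1)\le\mu-\alpha-1$. So every $\alpha$-accurate output is an interior point. Group privacy gives the parameters $(g\varepsilon,ge^{g\varepsilon}\delta)$. Each rank of the padded database is determined by the original rank at the same threshold, so certificates are preserved. $\square$

The last lemma adapts the common-prefix construction of Bun et al. [8]. Their induction removes one record per level. Ours keeps all records and removes one observed order statistic per level.

**Lemma A.3.** Let $B,M\ge2$, $N_0=B+M$ and $N_d=(B+1)^{2N_{d-1}}$. For every $d\ge0$, there is a random integer sequence $0<z_1<\dots<z_M<N_d$ with the following property. For every set $I$ of at most $d$ indices, every $1\le p<M$ with $p,p+1\notin I$, and every randomized integer-valued function $\varphi$,
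$$\Pr\big[z_p\le\varphi(z_I)\le z_{p+1}\big]\le\frac{d+2}B.$$

*Proof.* For $d=0$, take $z_i=\sigma+i$ with $\sigma$ uniform in $[B]$.

For $d\ge1$, let $e_1<\dots<e_M$ be the sequence for $d-1$. Write numbers in base $B+1$ with $2N_{d-1}$ digits, numbered from $0$ at the most significant end. Draw a string $P$ of independent uniform digits from $\{1,\dots,B\}$. The number $z_i$ copies $P$ before position $2e_i$ and has the digit $P_{2e_i}-1$ at that position. Its later digits are fresh and uniform in $\{1,\dots,B\}$.

This sequence is positive and increasing. For any $y\in[z_p,z_{p+1}]$, the longest common prefix of $y$ and $P$ has length between $2e_p$ and $2e_{p+1}$.

Suppose first that all indices in $I$ are below $p$. Given $e$, the values $z_I$ are independent of the digit of $P$ at position $2e_p-1$. A successful $\varphi$ must guess this digit, which has probability at most $1/B$.

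Otherwise, let $i=\max I>p+1$. Obtain $P^*$ from $z_i$ by replacing its zero digit, if it has one, with $B$. Given $e$, the string $P^*$ has independent uniform digits in $\{1,\dots,B\}$. It equals $z_i$ except with probability $1/B$.

The string $P^*$ also agrees with $P$ before position $2e_i$. So the other entries of $z_I$ arise from $P^*$ and $e_{I\setminus\{i\}}$ by the rule above. Moreover, any $y\in[z_p,z_{p+1}]$ has the same longest common prefix with $P^*$ as with $P$.

Define a randomized function $\psi(e_{I\setminus\{i\}})$ as follows. Draw $P^*$ and the other entries of $z_I$, and evaluate $\varphi$ with $P^*$ in place of $z_i$. Return half the length of the longest common prefix of the result and $P^*$, rounded down. Then
$$\Pr\big[z_p\le\varphi(z_I)\le z_{p+1}\big]\le\Pr\big[e_p\le\psi\le e_{p+1}\big]+\frac1B\le\frac{d+2}B,$$
where the last step is the induction hypothesis. $\square$
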